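# When is a less naive Bayes rule safe? Markov discriminant rules, recurrent graphs, and a sharp threshold for trees

Claude

*Autonomous unpublished manuscript*

For two separated normal populations with a well-conditioned common covariance matrix, the error of 'naive Bayes' stays away from 1/2 however many variables there are. We ask whether this remains true when the working assumption of independence is replaced by a Markov assumption on a graph, fitted by maximum likelihood, and we characterize the graphs of bounded degree for which it does. On a vertex-transitive graph the guarantee holds for every condition number if and only if simple random walk is recurrent. It therefore holds on the square lattice but not on the cubic lattice, where the rule can be no better than guessing at condition number 11. For tree-augmented naive Bayes it holds uniformly over trees if and only if the condition number is less than $3+2\sqrt2$. No stationarity is assumed.

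*Keywords:* covariance selection; Kantorovich inequality; misspecified graphical model; naive Bayes; recurrence

## 1. Introduction

A common way to improve the naive Bayes classifier is to let it model a little dependence. Tree-augmented naive Bayes (Friedman *et al.* 1997) joins the variables by the tree of Chow and Liu (1968), and for images one joins neighbouring pixels or voxels. The resulting Markov model is seldom believed. It is used because it is cheap to estimate and is at least as close to the truth, in Kullback–Leibler divergence, as the independence model.

For the independence model itself there is a guarantee. Bickel and Levina (2004) used the Kantorovich inequality to bound its Gaussian classification error in terms of the Mahalanobis distance and the condition number alone. The bound does not involve the dimension, and it does not require the working model to be even approximately true. We ask which Markov working models share this property.

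Later theory for discriminant analysis does not answer the question. It typically assumes banding or sparsity of the true parameters (Bickel and Levina 2008; Cai and Liu 2011), or studies ridge regularization (Dobriban and Wager 2018). The closest results concern stationary fields on $\mathbb Z^d$. Their maximum entropy spectrum has a density when $d\le2$ but can have a singular part when $d\ge3$ (Lang and McClellan 1982; Ringh *et al.* 2016). That theory rests on Fourier analysis. Here both the covariance matrix and the graph are arbitrary, and we need bounds that are uniform in the dimension.

Section 2 gives a necessary and sufficient condition on the graph, in terms of random walks. Section 3 relates it to stationary fields and gives explicit examples. In Section 4 we find the exact threshold for trees, the order of the smallest possible threshold for a given degree, and the order of the worst loss on graphs of quadratic growth. Section 5 discusses related work and what is left open. The lemmas are proved in Section 6.

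## 2. Model and main result

We observe $n$ vectors from each of two equally likely classes $N_p(\mu_0,\Sigma)$ and $N_p(\mu_1,\Sigma)$. Throughout, $p\to\infty$ and $(\log p)/n\to0$. Write $\Delta=\mu_1-\mu_0$. For $c>0$, $K\ge1$ and a compact set $\mathcal B\subset l_2$, let

$$\Gamma(c,K,\mathcal B)=\{(\mu_0,\mu_1,\Sigma):\ \Delta^{\rm T}\Sigma^{-1}\Delta\ge c^2,\ I\le\Sigma\le KI,\ \mu_0,\mu_1\in\mathcal B\},$$

where vectors are padded with zeros. Let $\hat\Sigma$ be the pooled covariance matrix. Let $\hat\mu_i$ be the sample mean of class $i$, with all coordinates after the first $\lfloor\sqrt n\rfloor$ set to zero. By compactness,

$$\sup_\Gamma {\rm E}\|\hat\mu_i-\mu_i\|^2\le Kn^{-1/2}+\sup_{\mu\in\mathcal B}\sum_{j>\sqrt n}\mu_j^2\to0.\tag{2.1}$$

Let $G$ be a graph on $\{1,2,\dots\}$ with degrees at most $D$, where $1\le D<\infty$, and with graph distance $d(x,y)$. Call a symmetric matrix indexed by a finite vertex set $\Lambda$ *sparse* if it vanishes at all pairs of distinct non-adjacent vertices. Let $\mathcal P(A)$ be the matrix obtained from $A$ by setting those entries to zero. We write $\|A\|$ for the operator norm, $|A|$ for the largest absolute entry, and ${\rm cond}(A)$ for the ratio of the largest to the smallest eigenvalue. For sparse $A$,

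$$|A|\le\|A\|\le(D+1)|A|.\tag{2.2}$$

We use the following fact (Dempster 1972; Grone *et al.* 1984). If $\mathcal P(S)=\mathcal P(S')$ for some positive definite $S'$, then there is exactly one positive definite matrix $S^G$ such that

$$\mathcal P(S^G)=\mathcal P(S)\quad\text{and}\quad (S^G)^{-1}\text{ is sparse}.$$

The matrix $\hat\Sigma^G$ is the maximum likelihood fit of the Markov model to $\hat\Sigma$. With $\hat\Delta=\hat\mu_1-\hat\mu_0$, the *Markov rule* is

$$\delta_G(X)=\mathbf 1\{\hat\Delta^{\rm T}(\hat\Sigma^G)^{-1}(X-\tfrac12(\hat\mu_0+\hat\mu_1))>0\}.$$

If the fit does not exist we use the identity matrix instead. When $G$ has no edges, $\delta_G$ is naive Bayes. The worst-case limiting error is

$$W_G(c,K)=\sup_{\mathcal B}\ \limsup_{n\to\infty}\ \sup_{\Gamma(c,K,\mathcal B)}P(\delta_G\text{ misclassifies a new observation}).$$

It is governed by the quantity

$$\kappa_G(K)=\sup\{{\rm cond}((\Sigma^G)^{-1}\Sigma):\ \Lambda\text{ finite},\ I\le\Sigma\le KI\text{ on }\Lambda\}.$$

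The fit commutes with multiplication by positive scalars, so only ${\rm cond}(\Sigma)\le K$ matters here. Also, ${\rm cond}((\Sigma^G)^{-1}\Sigma)$ and ${\rm cond}(\Sigma^G)$ differ by a factor of at most $K$. Put $\psi(\kappa)=\sqrt\kappa/(1+\kappa)$ and $\psi(\infty)=0$, and let $\overline\Phi$ be the standard normal tail function.

**Lemma 1.** *For every $K'>K$,*

$$\overline\Phi\big(c\,\psi(\kappa_G(K))\big)\le W_G(c,K)\le\overline\Phi\big(c\,\psi(\kappa_G(K'))\big).$$

Define the *critical condition number*

$$K_*(G)=\sup\{K:\kappa_G(K)<\infty\}.$$

By Lemma 1, $W_G(c,K)<1/2$ for $K<K_*$. For $K>K_*$ we have $W_G(c,K)=1/2$, however large $c$ is. For naive Bayes $\kappa_G(K)\le K^2$, which recovers the guarantee of Bickel and Levina and gives $K_*=\infty$.

Two definitions are needed for the general case. A connected graph $H$ with root $o$ is a *limit* of $G$ if, for every $R$, its ball of radius $R$ about $o$ is isomorphic, as a rooted induced subgraph, to a ball of radius $R$ in $G$.

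A *bounded network* on $H$ is a set of edge weights $w_{xy}=w_{yx}\in[0,1]$, not all zero. Put $\pi_x=\sum_yw_{xy}$, and consider the walk that steps from $x$ to $y$ with probability $w_{xy}/\pi_x$. The network is *uniformly transient* if, for some $\varepsilon>0$, the walk from any $x$ with $\pi_x>0$ has probability at least $\varepsilon$ of never returning. By the Dirichlet principle (Lyons and Peres 2016, Chapter 2), this is equivalent to

$$\mathcal E(\chi):=\sum_{x\sim y}w_{xy}(\chi_x-\chi_y)^2\ge\varepsilon\,\pi_z\chi_z^2\tag{2.3}$$

for all vertices $z$ and all finitely supported $\chi$. Sums over $x\sim y$ count each edge once.

**Theorem 1.** *For a graph $G$ of bounded degree the following are equivalent.*

(a) *$W_G(c,K)<1/2$ for all $c>0$ and $K\ge1$.*

(b) *$K_*(G)=\infty$.*

(c) *No limit of $G$ carries a bounded, uniformly transient network.*

**Corollary 1.** *If $G$ is connected and vertex-transitive, then $K_*(G)=\infty$ if and only if simple random walk on $G$ is recurrent. For $\mathbb Z^d$ with any finite symmetric generating set as neighbourhood, this happens if and only if $d\le2$.*

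Indeed, the only limit of such a graph is the graph itself. If it is transient, the weights $w\equiv1$ are uniformly transient by symmetry. If it is recurrent, the infimum of $\mathcal E(\chi)$ subject to $\chi_z=1$ is zero for $w\equiv1$, and hence for all smaller weights.

**Remark.** Limits cannot be dropped from (c). A disjoint union of ever larger three-dimensional cubes is recurrent, but has $\mathbb Z^3$ as a limit. Note also that a network can be extended by zero to new edges. So if $K_*(G)<\infty$, the same holds for every graph of bounded degree containing $G$. Enlarging the neighbourhoods cannot restore (a).

The proof uses three more lemmas. The first bounds the fitted precision matrix from above and from below by expressions of the same form.

**Lemma 2.** *Let $I\le\Sigma\le KI$ on $\Lambda$, let $J=(\Sigma^G)^{-1}$, and let $J\varphi=\lambda\varphi$. For every real function $\chi$ on $\Lambda$ and every $z\in\Lambda$,*

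$$\sum_xJ_{xx}\chi_x^2\le\sum_x\chi_x^2+K\sum_{x\sim y}\sqrt{J_{xx}J_{yy}}\,(\chi_x-\chi_y)^2,\tag{2.4}$$

$$K^{-1}\varphi_z^2\chi_z^2\le\lambda\sum_x\varphi_x^2\chi_x^2+\sum_{x\sim y}\sqrt{J_{xx}J_{yy}}\,|\varphi_x\varphi_y|\,(\chi_x-\chi_y)^2.\tag{2.5}$$

**Lemma 3.** *Let $\varepsilon>0$ and $\eta_k\to0$. Let $f^k$ be $[0,1]$-valued functions on $G$, each attaining the value 1. Suppose that, for all $k$, all $z$ and all finitely supported $\chi$,*

$$\varepsilon(f^k_z\chi_z)^2\le\eta_k\sum_x\chi_x^2+\sum_{x\sim y}f^k_xf^k_y(\chi_x-\chi_y)^2.\tag{2.6}$$

*Then some limit of $G$ carries a bounded, uniformly transient network.*

**Lemma 4.** *Let $C$ be positive definite with sparse inverse. Suppose that $aI\le S\le MI$, where $a>0$, and that $|\mathcal P(C-S)|\le a/(2D+2)$. Then $\kappa_G(K)\ge{\rm cond}(C)/K$ for $K=3M/a$.*

We also need the usual description of a Markov model on a finite rooted tree. Suppose $X_v=B_{vu}X_u+\xi_v$ whenever $u$ is the parent of $v$, and $X_o=\xi_o$ at the root. If the $\xi_v$ are independent with positive definite diagonal covariance $V$, then $X$ has covariance

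$$C=(I-B)^{-1}V(I-B)^{-\rm T},\tag{2.7}$$

and $C^{-1}$ is sparse for the tree. The columns of each power $B^j$ have disjoint supports, so $\|B^j\|$ is the largest length of a column.

When all variances are 1 and all edge correlations equal $\beta\in(0,1)$, we write $C_\beta$ for (2.7). Its $(x,y)$ entry is $\beta$ raised to the tree distance between $x$ and $y$. In this case $(1-\beta^2)I\le V\le I$ and $V_{oo}=1$. Since $\lambda_{\min}(C_\beta)\le1$,

$${\rm cond}(C_\beta)\ge\|(I-B)^{-1}e_o\|^2=\sum_j\beta^{2j}\,\#\{\text{vertices at depth }j\}.\tag{2.8}$$

**Proof of Theorem 1.** Lemma 1 shows that (a) and (b) are equivalent.

Suppose (b) fails. Then for some $K$ there are matrices $I\le\Sigma_k\le KI$ on finite sets $\Lambda_k$ whose fitted precision matrices $J_k$ satisfy ${\rm cond}(J_k)\to\infty$. Let $m_k$ be the largest diagonal entry of $J_k$. After passing to a subsequence there are two cases.

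If $m_k\to\infty$, put $f^k_x=((J_k)_{xx}/m_k)^{1/2}$ on $\Lambda_k$ and $f^k_x=0$ elsewhere. Dividing (2.4) by $Km_k$ gives (2.6), with $\varepsilon=1/K$ and $\eta_k=1/(Km_k)$.

If $m_k\le m$ for all $k$, then $\|J_k\|\le(D+1)m$, so the smallest eigenvalue $\lambda_k$ of $J_k$ tends to zero. Let $f^k$ be the absolute value of a corresponding eigenvector, scaled to have maximum 1 and extended by zero. Dividing (2.5) by $m$ gives (2.6), with $\varepsilon=1/(Km)$ and $\eta_k=\lambda_k/m$.

In both cases Lemma 3 shows that (c) fails.

Conversely, suppose that (c) fails, so that a bounded network on a limit $(H,o)$ satisfies (2.3). We construct matrices to which Lemma 4 applies with $a$ and $M$ fixed and ${\rm cond}(C)$ unbounded. The construction depends on

$$Z(\eta)=\sup_x\sum_ye^{-\eta d(x,y)},$$

computed in $G$.

*Case 1: $Z(\eta)<\infty$ for all $\eta>0$.* Let $\Lambda_R$ be the set of vertices within distance $R$ of $o$ that have $\pi_x>0$. It is non-empty for large $R$. Define $J$ on $\Lambda_R$ by

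$$v^{\rm T}Jv=\mathcal E(v/\sqrt\pi),$$

where $v/\sqrt\pi$ is extended by zero. Then $J$ is sparse, has unit diagonal, and satisfies $J\le2I$. By (2.3), $v^{\rm T}Jv\ge\varepsilon v_z^2$ for all $z$. Hence $C=J^{-1}$ exists, $C\ge I/2$ and $|C|\le1/\varepsilon$.

Let $s_R=\sum_{x\in\Lambda_R}\pi_x$. An edge of positive weight that leaves $\Lambda_R$ starts at distance exactly $R$ from $o$. Taking $v=\sqrt\pi$ therefore gives

$$\lambda_{\min}(J)\le1-s_{R-1}/s_R.$$

Since $s_R\le DZ(\eta)e^{\eta R}$ for every $\eta>0$, the right-hand side tends to zero along a subsequence. As $\lambda_{\max}(J)\ge1$, it follows that ${\rm cond}(C)$ is unbounded.

Identify $\Lambda_R$ with a subset of $G$ by the isomorphism of balls. Let $u_x$ be the unit vector in $l_2(G)$ proportional to $e^{-\eta d(x,\cdot)}$. Put $\Omega_{xy}=\langle u_x,u_y\rangle$ and $S_{xy}=C_{xy}\Omega_{xy}$. The matrix $\Omega$ is positive semidefinite, with unit diagonal, non-negative entries and row sums at most $Z(\eta)^2$. By Schur's product theorem and the row sum bound,

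$$\tfrac12I\le S\le\varepsilon^{-1}Z(\eta)^2I.$$

For adjacent $x$ and $y$, the functions $e^{-\eta d(x,\cdot)}$ and $e^{-\eta d(y,\cdot)}$ are within a factor $e^\eta$ of each other, so $\Omega_{xy}\ge e^{-\eta}$. Thus $|\mathcal P(C-S)|\le\eta/\varepsilon$. With $\eta=\varepsilon/(4D+4)$, Lemma 4 gives $K_*(G)<\infty$.

*Case 2: $Z(\eta)=\infty$ for some $\eta>0$.* Consider all finite rooted trees that are subgraphs of $G$, not necessarily induced. Let $N_j$ be the largest number of vertices at depth $j$ in such a tree. Then $N_{i+j}\le N_iN_j$, so $g=\lim N_j^{1/j}$ exists and $N_j\ge g^j$. Breadth-first search trees show that every sphere of radius $j$ in $G$ has at most $N_j$ vertices. Since $Z(\eta)=\infty$, we must have $g>1$.

Take $0<\beta<g^{-1/2}<\gamma<1$. In the representation (2.7) of $C_\beta$ we have $\|B^j\|\le\beta^jN_j^{1/2}$ and $\|B\|\le\sqrt D$. So, on every one of these trees,

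$$aI\le C_\beta\le MI,\qquad a=\frac{1-1/g}{(1+\sqrt D)^2},\quad M=\Big(\sum_{j\ge0}\beta^jN_j^{1/2}\Big)^2<\infty.$$

On a tree attaining $N_j$, (2.8) gives ${\rm cond}(C_\gamma)\ge(\gamma^2g)^j$, which tends to infinity. Finally,

$$|C_\gamma-C_\beta|\le\sup_j(\gamma^j-\beta^j)\le\frac{\gamma-\beta}{1-\gamma}.$$

Since $a$ does not depend on $\beta$, we can fix $\beta$ and $\gamma$ so that this is at most $a/(2D+2)$. Lemma 4 with $C=C_\gamma$ and $S=C_\beta$ gives $K_*(G)<\infty$. □

## 3. Connections to stationary random fields

On the nearest-neighbour lattice $G=\mathbb Z^d$, stationary covariances give explicit bounds. The mechanism is the classical one of the spherical model (Berlin and Kac 1952; see also Künsch 1981). We include a short proof because we need it for fits on finite boxes, which are not themselves stationary.

Let $Q$ be the transition matrix of simple random walk. Take $0<\tau\le1$, with $\tau<1$ if $d\le2$. Let $v$ and $u$ be the values of $\sum_{j\ge0}\tau^jQ^j$ on the diagonal and on an edge, so that $v-\tau u=1$. When $\tau=1$, the ratio $u/v$ is the probability $\rho_d$ that the walk ever returns. It is known that $\rho_3=0.3405\ldots$ and that $\rho_d\sim1/(2d)$ as $d\to\infty$ (Montroll 1956).

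**Proposition 1.** *Let $\Sigma_\Lambda$ be the covariance matrix, on a cube $\Lambda$, of a stationary field with unit variance and a spectral density bounded away from zero. Suppose all nearest-neighbour correlations equal $\rho>u/v$. Then, as the cube grows,*

$$\liminf{\rm cond}(\Sigma_\Lambda^G)\ge\frac{1-\rho}{1-\tau},$$

*where the right-hand side is $\infty$ if $\tau=1$.*

**Proof.** Put $b=(v-u)/(1-\rho)$ and $t=1-v/b$. Then $0<b\le1/(1-\rho)$ and $t>0$. On $\Lambda$ define

$$J_0=b(I-\tau Q_\Lambda),\qquad C=J_0^{-1}+t\mathbf 1\mathbf 1^{\rm T}.$$

The entries of $C$ are bounded. Far from the boundary its diagonal entries tend to $v/b+t=1$, and its edge entries tend to $u/b+t=\rho$. Hence the absolute entries of $\mathcal P(C-\Sigma_\Lambda)$ sum to $o(|\Lambda|)$.

Let $J=(\Sigma_\Lambda^G)^{-1}$, and suppose that ${\rm cond}(J)\le M$ along a subsequence. Since $J^{-1}$ has unit diagonal, the eigenvalues of $J$ lie in $[1/M,M]$. Thus $J-J_0$ is sparse and bounded, and

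$$o(|\Lambda|)={\rm tr}\{(J-J_0)(C-J^{-1})\}={\rm tr}(JJ_0^{-1}+J_0J^{-1}-2I)+t\,\mathbf 1^{\rm T}(J-J_0)\mathbf 1.$$

The last trace is non-negative, since $x+1/x\ge2$ for $x>0$. Also $\mathbf 1^{\rm T}J_0\mathbf 1=b(1-\tau)|\Lambda|+o(|\Lambda|)$. Therefore $1/M\le b(1-\tau)\le(1-\tau)/(1-\rho)$. □

**Example 1.** Let the spectral density be proportional to $K$ on $[-r,r]^d$ and to 1 on the rest of $[-\pi,\pi]^d$. Then ${\rm cond}(\Sigma_\Lambda)\le K$ and

$$\rho=\frac{(K-1)(r/\pi)^d}{1+(K-1)(r/\pi)^d}\cdot\frac{\sin r}{r}.$$

For $d=3$, $K=11$ and $r=\pi/2$ we get $\rho=10/(9\pi)>0.353>\rho_3$. Hence $\kappa_{\mathbb Z^3}(11)=\infty$.

For instance, take these covariance matrices and $c=6$. The limiting error of naive Bayes is at most $\overline\Phi(6\psi(11))<0.05$ for every $\Delta$. On a large cube and for a suitable $\Delta$, the error of the nearest-neighbour rule is as close to $1/2$ as we please.

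**Example 2.** Use the same family with $d=2$ and $r=K^{-1/4}$. Then $1/K\le1-\rho=O(K^{-1/2})$. As $\tau\uparrow1$ we have $v=O(\log\{1/(1-\tau)\})$, and so $v-u=1-(1-\tau)u\to1$. Hence $\rho>u/v$ for $1-\tau=e^{-a\sqrt K}$, if $a>0$ is a small constant and $K$ is large. This gives

$$\kappa_{\mathbb Z^2}(K)\ge K^{-2}e^{a\sqrt K}.$$

A guarantee exists in the plane, but it is much weaker than the bound $K^2$ for naive Bayes.

**Example 3.** Let $q(\omega)=d^{-1}\sum_i\cos\omega_i$, and take the spectral density proportional to $1+2d^{-1/2}\,{\rm sign}(q)$, with $d>4$. For uniformly distributed $\omega$, the variable $q$ is symmetric, ${\rm E}q^2=1/(2d)$, and ${\rm E}q^4\le3({\rm E}q^2)^2$. Hölder's inequality gives ${\rm E}|q|\ge(6d)^{-1/2}$. Thus

$$\rho=2d^{-1/2}{\rm E}|q|\ge2/(\sqrt6\,d),$$

which exceeds $\rho_d$ for large $d$. It follows that $K_*(\mathbb Z^d)\le1+5d^{-1/2}$ for large $d$.

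## 4. Tree-augmented rules and the size of the guarantee

By Theorem 1, the binary tree has a finite critical condition number. Example 3 might suggest that this number tends to 1 as the degree of the tree grows. In fact trees have a common threshold, which can be found exactly. Let $T_m$ be the infinite rooted tree in which every vertex has $m$ children, and put

$$b=\frac{K-1}{2\sqrt K}.$$

Note that $b<1$ if and only if $K<3+2\sqrt2$.

**Theorem 2.** (a) *If $K<3+2\sqrt2$, then every forest $G$, whatever its degrees, satisfies*

$$\kappa_G(K)\le K^2\Big(\frac{1+b}{1-b}\Big)^2.$$

(b) *If $K>3+2\sqrt2$, then $\kappa_{T_m}(K)=\infty$ for all large $m$. If $K=3+2\sqrt2$, then $\kappa_{T_m}(K)\to\infty$ as $m\to\infty$. Both statements remain true if the supremum is restricted to matrices $\Sigma$ with equal variances whose Chow–Liu tree is the working tree.*

*Consequently, the supremum of $W_G(c,K)$ over trees of bounded degree is less than $1/2$ if and only if $K<3+2\sqrt2$.*

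Here the Chow–Liu tree is the spanning tree of largest likelihood. For Gaussian variables it is the maximum spanning tree of the absolute correlations. At the threshold, $2\psi(K)=1/\sqrt2$. So in the examples at the threshold, naive Bayes retains at least half of the squared Mahalanobis distance, while the best-fitting tree may retain almost none.

**Proof of Theorem 2.** For (a), root each component of the forest induced on $\Lambda$, and write $\Sigma=(\sigma_{uv})$. The fit $\Sigma^G$ is given by (2.7) with $B_{vu}=\sigma_{uv}/\sigma_{uu}$. The entry $V_{vv}$ is the conditional variance of $X_v$ given its parent, or the variance at a root. Thus $I\le V\le KI$.

The matrix $(\Sigma-I)(KI-\Sigma)$ is positive semidefinite. Writing $s=\sigma_{uu}$, its $u$th diagonal entry gives

$$\sum_{v\ne u}\frac{\sigma_{uv}^2}{s^2}\le\frac{(K-s)(s-1)}{s^2}\le\frac{(K-1)^2}{4K}=b^2.\tag{4.1}$$

The first step is the inequality of Bhatia and Davis (2000). Hence $\|B\|\le b$ and

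$$(1+b)^{-2}I\le\Sigma^G\le K(1-b)^{-2}I,$$

which proves (a).

For (b), we make (4.1) nearly an equality at all vertices at once. On $l_2(T_m)$ define

$$Ue_u=m^{-1/2}\sum_{v\text{ a child of }u}e_v,\qquad N=I-UU^{\rm T},\qquad F=\frac{(I+\sqrt K\,U)N}{\sqrt{K+1}}.$$

Since $U^{\rm T}U=I$, the operator $N$ is an orthogonal projection and $NU=0$. It follows that $F^{\rm T}F=N$, so $FF^{\rm T}$ is also an orthogonal projection. Therefore

$$\Sigma=I+(K-1)FF^{\rm T}=I+\frac{K-1}{K+1}\big\{N+\sqrt K(UN+NU^{\rm T})+KUNU^{\rm T}\big\}$$

satisfies $I\le\Sigma\le KI$, as do its principal submatrices.

Away from the root, $N$ has diagonal entries $1-1/m$, entries $-1/m$ between siblings, and no other non-zero entries. Let $\Lambda$ consist of a vertex at depth 2 and $h$ generations of its descendants. On $\Lambda$, every variance equals

$$s=1+\frac{K-1}{K+1}\Big(1-\frac1m\Big)\Big(1+\frac Km\Big),$$

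and every edge has correlation

$$\beta=\frac1s\cdot\frac{K-1}{K+1}\Big(1-\frac1m\Big)\sqrt{\frac Km}.$$

All other correlations are $O(1/m)$, uniformly in $h$. So for large $m$ the working tree is the unique Chow–Liu tree.

The fit is $\Sigma^G=sC_\beta$, and (2.8) gives

$${\rm cond}(\Sigma^G)\ge\sum_{j=0}^h(m\beta^2)^j.$$

As $m\to\infty$, we have $s\to2K/(K+1)$ and hence $m\beta^2\to b^2$. Letting $h\to\infty$ for each fixed $m$ proves (b). The last assertion follows from Lemma 1. □

**Remark.** Learning the tree from the data does not remove the failure. On a fixed $\Lambda$, the empirical Chow–Liu tree equals the tree in (b) with probability tending to one. In the other direction, the proof of the upper bound in Lemma 1 applies to any data-dependent forest whose degrees are at most $D_n$, provided $D_n^2(\log p)/n\to0$. So (a) covers such forests too.

We next make the positive part of Theorem 1 quantitative. Say that $G$ has *quadratic growth* if, for some $A$, every ball of radius $r\ge1$ has at most $Ar^2$ vertices.

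**Theorem 3.** (a) *If $K\le1+1/(3\sqrt{D+1})$, then $\kappa_G(K)\le2K$ for every $G$ with degrees at most $D$.*

(b) *If $G$ has quadratic growth, then $\kappa_G(K)\le e^{LK}$ for all $K\ge1$, where $L$ depends only on $A$.*

Example 3 shows that the order $D^{-1/2}$ in (a) is best possible. The following lemma shows the same for the exponent in (b).

**Lemma 5.** *There are a graph $G$ of quadratic growth and a constant $L$ such that $\kappa_G(K)\ge e^{K/L}$ for all large $K$.*

**Proof of Theorem 3.** For (a), rescale so that $\Sigma=I+H$, where

$$\|H\|\le\epsilon:=\frac{K-1}{K+1}\le\frac1{6\sqrt{D+1}}.$$

Consider the compact convex set of sparse matrices $Y$ whose columns have length at most $2\epsilon$. On this set $\|Y\|\le2\epsilon\sqrt{D+1}\le1/3$, so $\|Y(I-Y)^{-1}\|\le1/2$. Hence the columns of $Y^2(I-Y)^{-1}$ have length at most $\epsilon$. Since $\mathcal P$ does not lengthen columns, the map

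$$Y\mapsto\mathcal P(H)-\mathcal P(Y^2(I-Y)^{-1})$$

sends the set into itself. By Brouwer's theorem it has a fixed point, at which $\mathcal P((I-Y)^{-1})=\mathcal P(\Sigma)$. Thus $\Sigma^G=(I-Y)^{-1}$ has condition number at most 2, and (a) follows.

For (b), we may take $D\le A$. The constants $L_i$ below depend only on $A$. Let $J=(\Sigma^G)^{-1}$, and apply (2.4) with $\chi_x=e^{-d(z,x)/r}$, where $r\ge r_0:=\lceil2\sqrt{KD}\rceil$. For adjacent vertices, $|\chi_x-\chi_y|\le2\min(\chi_x,\chi_y)/r$. So the last term of (2.4) is at most

$$\frac{2KD}{r^2}\sum_xJ_{xx}\chi_x^2\le\frac12\sum_xJ_{xx}\chi_x^2.$$

Quadratic growth now gives

$$\sum_{d(z,x)\le r}J_{xx}\le2e^2\sum_x\chi_x^2\le L_1r^2\qquad(r\ge r_0).\tag{4.2}$$

In particular, $\|J\|\le(D+1)L_1r_0^2\le L_2K$.

Let $\lambda$ be the smallest eigenvalue of $J$, with eigenvector $\varphi$ scaled so that $\max_x|\varphi_x|=|\varphi_z|=1$. Put $r_i=2^ir_0$. Let $\chi^i$ equal 1 within distance $r_i$ of $z$, equal 0 beyond distance $2r_i$, and be linear in the distance in between. Apply (2.5) with $\chi=k^{-1}\sum_{i=1}^k\chi^i$.

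Across any edge at most one $\chi^i$ changes. It changes by $1/r_i$, and both endpoints then lie within distance $2r_i$ of $z$. Using $\sqrt{J_{xx}J_{yy}}\le(J_{xx}+J_{yy})/2$ and (4.2), we obtain

$$\frac1K\le\lambda A(2r_k)^2+\sum_{i=1}^k\frac{DL_1(2r_i)^2}{2k^2r_i^2}=4\lambda Ar_k^2+\frac{2DL_1}k.$$

The choice $k=\lceil4DL_1K\rceil$ gives $1/\lambda\le8AKr_0^24^k\le e^{L_3K}$. Together with the bound on $\|J\|$, this proves (b). □

## 5. Discussion

The likelihood fit reproduces the covariances on the edges and extrapolates them along paths. When there are enough paths, the extrapolation can give some linear combination of the variables a very large fitted variance, although its true variance is bounded. The classifier then discounts a signal in that direction. Kullback–Leibler divergence sums over all directions, so it can improve greatly while this happens. The failure is one of approximation, and more data do not cure it.

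Several ingredients have precedents. The identity behind Lemma 2 is a matrix form of the IMS localization formula (Cycon *et al.* 1987). The cut-off in Theorem 3(b) is the one used in arguments of Mermin–Wagner type. Cassi (1992) related recurrence of a graph to the absence of ordering in ferromagnetic spin models with prescribed interactions. In our problem the interactions are fitted, can have either sign, and have no a priori bound; inequality (2.4) is what controls them. The condition $m\beta^2>1$ is that of Kesten and Stigum (1966), and tapering by a Schur product is standard (see Bickel and Levina 2008). Boix-Adserà *et al.* (2021) found a different failure of the Chow–Liu method under misspecification, for Ising models and a pairwise total variation loss.

Some questions remain open. For the cubic lattice we know only that $1+1/(3\sqrt7)\le K_*\le11$. For the square lattice, $\log\kappa_G(K)$ lies between constant multiples of $\sqrt K$ and $K$, and we have not determined its order. Apart from forests, our results do not cover unbounded degrees. Finally, all the results are worst-case statements. They do not say how often an unfavourable mean difference occurs in practice.

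## 6. Proofs of the lemmas

**Proof of Lemma 1.** For positive definite $J$, put

$$\Psi(\Delta,J)=\frac{\Delta^{\rm T}J\Delta}{2(\Delta^{\rm T}J\Sigma J\Delta)^{1/2}}.$$

The Kantorovich inequality states that

$$\Psi(\Delta,J)\ge\psi({\rm cond}(J\Sigma))\,(\Delta^{\rm T}\Sigma^{-1}\Delta)^{1/2},\tag{6.1}$$

with equality for some $\Delta\ne0$.

Let $\hat J=(\hat\Sigma^G)^{-1}$ and $y=\hat J\hat\Delta$. Given the training data, the error in class 0 is

$$\overline\Phi\Big(\Psi(\hat\Delta,\hat J)+\frac{y^{\rm T}(\hat\mu_0-\mu_0)}{(y^{\rm T}\Sigma y)^{1/2}}\Big).$$

Since $\Sigma\ge I$, the second term in the argument is at most $\|\hat\mu_0-\mu_0\|$ in absolute value. Class 1 is similar. By (2.1), the conditional error is therefore $\overline\Phi(\Psi(\hat\Delta,\hat J))+o_P(1)$, uniformly on $\Gamma$.

For the upper bound, Bernstein's inequality and a union bound give

$$|\hat\Sigma-\Sigma|=O_P(\{(\log p)/n\}^{1/2})$$

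uniformly on $\Gamma$. Put $\Sigma'=\Sigma+\mathcal P(\hat\Sigma-\Sigma)$. By (2.2), $\|\Sigma'-\Sigma\|=o_P(1)$. So with probability tending to one, $\Sigma'$ is positive definite with condition number at most $K'$, and $\hat\Sigma^G=(\Sigma')^G$. Hence

$${\rm cond}(\hat J\Sigma)\le(1+o_P(1))\kappa_G(K').$$

Now apply (6.1) to $\hat\Delta$ and $\hat J$, and take expectations.

For the lower bound, note that $(\Sigma_0\oplus I)^G=\Sigma_0^G\oplus I$. So in the definition of $\kappa_G$ it suffices to consider sets $\Lambda=\{1,\dots,q\}$. Fix such a set and a matrix $I\le\Sigma_0\le KI$ on it. Choose $\Delta\in\mathbb R^q$ with Mahalanobis length $c$ that gives equality in (6.1) for $\Sigma_0$ and its fitted precision matrix. Put

$$\Sigma=\Sigma_0\oplus I,\qquad \mu_0=0,\qquad \mu_1=\Delta,\qquad \mathcal B=\{0,\Delta\}.$$

Write $C=\Sigma^G$ and $J=C^{-1}$. It is enough to show that $\|\hat J-J\|=o_P(1)$. The error then tends to $\overline\Phi(c\,\psi({\rm cond}((\Sigma_0^G)^{-1}\Sigma_0)))$, and we may take the supremum over $\Sigma_0$.

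Consider the map $Y\mapsto\mathcal P((J+Y)^{-1})$ on sparse matrices, with the norm $|\cdot|$. Its derivative at 0 is $Y\mapsto-\mathcal P(CYC)$. This is injective, because ${\rm tr}(YCYC)>0$ for $Y\ne0$.

Choose $q'\ge q$ so that all neighbours of $1,\dots,q$ are at most $q'$, and let $p\ge q'$. On sparse matrices supported in the leading $q'\times q'$ block, the derivative is an invertible map that does not depend on $p$. A sparse matrix vanishing on that block has its first $q$ rows and columns zero, so the derivative sends it to its negative. The inverse of the derivative is therefore bounded uniformly in $p$.

By (2.2), the derivative is also Lipschitz on a fixed ball about 0, uniformly in $p$. The inverse function theorem now gives, with probability tending to one, a sparse $Y$ such that

$$\mathcal P((J+Y)^{-1})=\mathcal P(\hat\Sigma),\qquad |Y|=O(|\hat\Sigma-\Sigma|).$$

Then $J+Y$ is positive definite, and $\hat J=J+Y$ by uniqueness of the fit. □

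**Proof of Lemma 2.** Let $X={\rm diag}(\chi)$. Since $2\chi_x\chi_y=\chi_x^2+\chi_y^2-(\chi_x-\chi_y)^2$, every symmetric matrix $M$ satisfies

$${\rm tr}(XJXM)=\sum_x\chi_x^2(JM)_{xx}-\sum_{x\sim y}J_{xy}M_{xy}(\chi_x-\chi_y)^2.$$

We use this twice, together with $|J_{xy}|\le\sqrt{J_{xx}J_{yy}}$.

First take $M=\Sigma^G$. Since $XJX$ is sparse and positive semidefinite, the left-hand side equals ${\rm tr}(XJX\Sigma)$, which is at least ${\rm tr}(XJX)$. On the right, $JM=I$, and $|M_{xy}|=|\Sigma_{xy}|\le K$ on edges. This gives (2.4).

Next take $M=\varphi\varphi^{\rm T}$. The left-hand side is $v^{\rm T}Jv$ with $v=X\varphi$. By the Cauchy–Schwarz inequality,

$$v_z^2\le(J^{-1})_{zz}\,v^{\rm T}Jv\le K\,v^{\rm T}Jv.$$

This gives (2.5). □

**Proof of Lemma 3.** Choose $o_k$ with $f^k_{o_k}=1$. For each $R$ there are only finitely many rooted balls of radius $R$ with degrees at most $D$, up to isomorphism. By a diagonal argument we may assume that the balls about $o_k$ stabilize to those of a limit $(H,o)$. We may also assume that the functions $f^k$, carried over to $H$, converge pointwise to a function $f$ with $f_o=1$.

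Put $w_{xy}=f_xf_y$. Passing to the limit in (2.6) gives

$$\varepsilon f_z^2\chi_z^2\le\mathcal E(\chi)$$

for all $z$ and all finitely supported $\chi$ on $H$. Taking $z=o$ shows that the weights are not all zero.

Suppose $\pi_z>0$, and let $y$ be a neighbour of $z$ at which $f$ is largest. Then $\pi_z\le Df_zf_y$. If $f_y\le f_z$, then $f_zf_y\chi_z^2\le\mathcal E(\chi)/\varepsilon$. Otherwise

$$f_zf_y\chi_z^2\le2f_zf_y(\chi_z-\chi_y)^2+2f_y^2\chi_y^2\le(2+2/\varepsilon)\,\mathcal E(\chi).$$

So (2.3) holds with constant $\{D(2+2/\varepsilon)\}^{-1}$. □

**Proof of Lemma 4.** Put $\Sigma=S+\mathcal P(C-S)$. By (2.2), its eigenvalues lie in $[a/2,\,M+a/2]$, so ${\rm cond}(\Sigma)\le3M/a=K$. Since $\mathcal P(\Sigma)=\mathcal P(C)$, uniqueness gives $\Sigma^G=C$. Hence $\kappa_G(K)\ge{\rm cond}(C^{-1}\Sigma)\ge{\rm cond}(C)/K$. □

**Proof of Lemma 5.** The idea, familiar from secret sharing, is to split a long-range field into three noisy parts, no two of which are adjacent.

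Consider the torus $(\mathbb Z/N\mathbb Z)^2$, $N\ge5$. Orient its edges, and let $\nabla$ take differences along them. Attach variables $a^1_x,a^2_x,a^3_x$ to each site $x$, and variables $g^1_e,g^2_e,g^3_e$ to each edge $e=xy$. Join them by the triangles $\{a^i_x,a^i_y,g^i_e\}$ and $\{g^1_e,g^2_e,g^3_e\}$. Let $G$ be the disjoint union of these graphs over $N$. It has quadratic growth and degrees at most 8.

For $s>0$ let $R_s=(\nabla^{\rm T}\nabla/4+sI)^{-1}$. By symmetry it has a constant diagonal value $v_s$ and a constant edge value $u_s$, and

$$v_s-u_s=1-sv_s.\tag{6.2}$$

Summing over the Fourier frequencies $\omega$ of the torus gives, for an absolute constant $L_0$,

$$v_s=\frac1{N^2}\sum_\omega\frac1{s+1-\frac12(\cos\omega_1+\cos\omega_2)}\le L_0\log\frac1s,\qquad\frac1{2N^2}\le s\le\frac12.$$

Put $T=10L_0\log(2N^2)$, and take $N$ large. Let $C$ be the covariance matrix whose inverse has quadratic form

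$$\frac{\|a^1\|^2+\|a^2\|^2}T+\frac{\|a^3\|^2}{N^2}+\sum_{i=1}^3\|g^i-\nabla a^i\|^2+\|g^1+g^2+g^3\|^2.$$

This inverse is sparse and has some diagonal entries equal to 2. Its Rayleigh quotient is $N^{-2}$ when $a^3\equiv1$ and all other variables vanish. Hence ${\rm cond}(C)\ge N^2$.

Change variables to $(a^1,a^2,h,\xi)$, where

$$h=a^1+a^2+a^3,\qquad\xi^i=g^i-\nabla a^i+\nabla h/4.$$

This linear map and its inverse have norms bounded by an absolute constant. The quadratic form becomes

$$\frac{\|a^1\|^2+\|a^2\|^2}T+\frac{\|h-a^1-a^2\|^2}{N^2}+\frac{\|\nabla h\|^2}4+\sum_i\|\xi^i\|^2+\Big\|\sum_i\xi^i\Big\|^2.$$

Thus $\xi$ is independent of the other variables, and its covariance lies between $I/4$ and $I$. The field $h$ has covariance $R_{s_0}$, where $s_0=1/(N^2+2T)$, and $v_{s_0}\le T/10$. Given $h$, the pairs $(a^1_x,a^2_x)$ are independent, with mean $s_0Th_x\mathbf 1$ and covariance $TI-s_0T^2\mathbf 1\mathbf 1^{\rm T}$. So, up to entrywise errors $O(T^2/N^2)$, the covariance of $(a^1,a^2,h)$ is block diagonal with blocks $TI$, $TI$ and $R_{s_0}$.

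Now fix a small $s>0$ and put $t=v_{s_0}-v_s$, which lies in $[0,T/10]$ for large $N$. Define a second Gaussian law under which $(a^1,a^2)$, $h$ and $\xi$ are independent, as follows:

- $\xi$ has the same law as before.
- $h$ has covariance $R_s$.
- $a^1$ and $a^2$ each have covariance $TI$, and ${\rm cov}(a^1_x,a^2_y)$ equals $t/2$ if $x$ and $y$ are equal or adjacent, and 0 otherwise.

The cross-covariance has norm at most $5t/2\le T/4$. So for large $N$ the joint covariance lies between $I/4$ and $2TI$. Let $S$ be this covariance expressed in the original variables. Then $aI\le S\le L_1TI$, with absolute constants $a,L_1>0$.

It remains to compare $\mathcal P(C)$ with $\mathcal P(S)$. Any two equal or adjacent variables $Y,Y'$ are linear functions of $\xi_e$ and of the values of $a^1,a^2,h$ at the two ends of a single torus edge $e$. Let $(\alpha_1,\alpha_2,\alpha_h)$ be the coefficients of $a^1,a^2,h$ in $Y$, summed over those two ends. Define $\alpha'$ in the same way for $Y'$. By (6.2),

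$$(C-S)_{YY'}=t\Big\{\alpha_h\alpha_h'-\tfrac12(\alpha_1\alpha_2'+\alpha_2\alpha_1')\Big\}+O\Big(s\log\frac1s+\frac{T^2}{N^2}\Big).$$

The vector $\alpha$ equals $(1,0,0)$, $(0,1,0)$ and $(-1,-1,1)$ for variables of type $a^1$, $a^2$ and $a^3$ respectively. It is zero for every $g^i_e$. The expression in braces therefore vanishes when one variable is of type $g$, and also when both are of the same type $a^i$. These cases cover all equal or adjacent pairs.

Taking $s$ small and then $N$ large gives $|\mathcal P(C-S)|\le a/18$. Lemma 4 yields

$$\kappa_G(L_2\log N)\ge N^2/(L_2\log N)$$

for an absolute constant $L_2$ and all large $N$. Since $\kappa_G$ is non-decreasing, the claim follows. □

## References

Berlin, T.H. and Kac, M. (1952) The spherical model of a ferromagnet. *Phys. Rev.*, **86**, 821–835.

Bhatia, R. and Davis, C. (2000) A better bound on the variance. *Amer. Math. Monthly*, **107**, 353–357.

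Bickel, P.J. and Levina, E. (2004) Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli*, **10**, 989–1010.

Bickel, P.J. and Levina, E. (2008) Regularized estimation of large covariance matrices. *Ann. Statist.*, **36**, 199–227.

Boix-Adserà, E., Bresler, G. and Koehler, F. (2021) Chow-Liu++: optimal prediction-centric learning of tree Ising models. arXiv:2106.03969.

Cai, T. and Liu, W. (2011) A direct estimation approach to sparse linear discriminant analysis. *J. Amer. Statist. Assoc.*, **106**, 1566–1577.

Cassi, D. (1992) Phase transitions and random walks on graphs: a generalization of the Mermin–Wagner theorem to disordered lattices, fractals, and other discrete structures. *Phys. Rev. Lett.*, **68**, 3631–3634.

Chow, C.K. and Liu, C.N. (1968) Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory*, **14**, 462–467.

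Cycon, H.L., Froese, R.G., Kirsch, W. and Simon, B. (1987) *Schrödinger Operators*. Berlin: Springer-Verlag.

Dempster, A.P. (1972) Covariance selection. *Biometrics*, **28**, 157–175.

Dobriban, E. and Wager, S. (2018) High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.*, **46**, 247–279.

Friedman, N., Geiger, D. and Goldszmidt, M. (1997) Bayesian network classifiers. *Machine Learning*, **29**, 131–163.

Grone, R., Johnson, C.R., Sá, E.M. and Wolkowicz, H. (1984) Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.*, **58**, 109–124.

Kesten, H. and Stigum, B.P. (1966) Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, **37**, 1463–1481.

Künsch, H. (1981) Thermodynamics and statistical analysis of Gaussian random fields. *Z. Wahrscheinlichkeitstheorie Verw. Geb.*, **58**, 407–421.

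Lang, S.W. and McClellan, J.H. (1982) Multidimensional MEM spectral estimation. *IEEE Trans. Acoust. Speech Signal Process.*, **30**, 880–887.

Lyons, R. and Peres, Y. (2016) *Probability on Trees and Networks*. New York: Cambridge University Press.

Montroll, E.W. (1956) Random walks in multidimensional spaces, especially on periodic lattices. *J. Soc. Indust. Appl. Math.*, **4**, 241–260.

Ringh, A., Karlsson, J. and Lindquist, A. (2016) Multidimensional rational covariance extension with applications to spectral estimation and image compression. *SIAM J. Control Optim.*, **54**, 1950–1982.
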